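# A Short Proof of Cluster and Change Point Recovery in Doubly Inhomogeneous Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Hu, Li, Shi, Wu and Fryzlewicz on reinforcement learning with dynamics that vary over both time and subjects. The theorem says that alternating between clustering and change point detection selects the number of clusters, recovers the clusters exactly, and locates their most recent change points with relative error $O\{\log^3(NT)/(NTs_{cp}^2)\}$. We derive all three conclusions from one concentration bound for the score. The only external probabilistic tool is the Azuma–Hoeffding inequality, and no rate of convergence for maximum likelihood estimators is needed. At three points we read the theorem as its original proof does, and we show by counterexamples that the literal wording fails at each of them.

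## 1 Introduction

Offline reinforcement learning (RL) pools transitions across subjects and time points. Pooling is justified only when these transitions share the same dynamics. Hu et al. (2022) consider $N$ subjects observed for $T$ steps, who fall into unknown clusters and whose dynamics change at unknown times. Their algorithm alternates between clustering the subjects and locating the most recent change in each cluster. Their main result, Theorem 1, states that every iteration recovers the clusters and accurately estimates the change points. It is the basis of their regret analysis, which we do not revisit.

The original proof first develops a uniform theory of maximum likelihood estimation for the trajectories. This uses $\beta$-mixing, a Bernstein-type inequality for dependent data, and uniform laws of large numbers for likelihoods and Hessians. Five separate expansions then treat false alarms, detection, clustering, over-selection and under-selection. We show that most of this work can be avoided by comparing likelihood values directly.

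### 1.1 Contributions

1. **Methodologically**, we reduce the theorem to one fact: the centred log-likelihood of $n$ transitions is Lipschitz in the parameter, with a Lipschitz constant equal to $\sqrt n$ times a sub-Gaussian variable. Two deterministic arguments finish the proof. One handles both false alarms and detection. The other handles clustering, over-selection and under-selection through a single comparison with the true partition.

2. **Theoretically**, we obtain the original rate under a weaker cluster separation, $s_{cl}\gg\sqrt{\log(NT)/T}$ in place of $s_{cl}\gg T^{-1/4}$. The conclusions hold for all iterations simultaneously, and the initial estimators may depend on the data. We also identify three places where the printed statement needs correcting (Section 4.2).

### 1.2 Related work

The closest work is the supplement of Hu et al. (2022), which contains the only earlier proof known to us. The algorithm and the theorem are theirs. Our tools come from two lines of research.

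1. **Likelihood theory and concentration.** Bracketing a log-likelihood between quadratics, with its random part controlled through the gradient, is the approach of Spokoiny (2012). We use a crude global version. The martingale argument for contracting Markov chains is standard; see Kontorovich and Ramanan (2008) and Paulin (2015). The chaining argument is that of Dudley (1967). We prove the special cases that we need.

2. **Grouped panel data.** Comparing the fitted clustering objective with its value at the truth follows Bonhomme and Manresa (2015), as does the original proof. Liu et al. (2020) showed that over-specified groups asymptotically refine the true ones. We prove such a refinement for the selected number of groups, which removes the need to match labels or to treat under-selection separately.

### 1.3 Organisation of the paper

Sections 2 and 3 recall the model and the algorithm. Section 4 states the theorem and compares it with the printed version. Appendix A contains the regularity conditions and the complete proof, and Appendix B contains the counterexamples.

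## 2 Preliminaries

### 2.1 Data and model

***Data.*** We observe $N$ independent state-action trajectories $(S_{i,t},A_{i,t})_{0\le t\le T}$. Rewards play no role in the theorem. Each action is drawn from a behaviour policy that depends on the past only through the current state.

**Assumption (MA).** Given the trajectory up to $(S_{i,t},A_{i,t})$, the state $S_{i,t+1}$ has density $p_{i,t}(\cdot\mid A_{i,t},S_{i,t})$ with respect to a fixed measure $\nu$ on the state space $\mathcal S$.

***Model.*** Transitions are modelled by densities $p(s'\mid a,s;\theta)$, with $\theta\in\Theta\subset\mathbb R^d$. For $1\le t\le T$, the *cell* $(i,t)$ is the transition $(S_{i,t-1},A_{i,t-1},S_{i,t})$. For a set $R$ of cells, write

$$
f_{i,t}(\theta)=\log p(S_{i,t}\mid A_{i,t-1},S_{i,t-1};\theta),\qquad \ell_R(\theta)=\sum_{(i,t)\in R}f_{i,t}(\theta).
$$

A *rectangle* is a non-empty set of cells $\mathcal C\times(u,v]$, where $\mathcal C$ is a set of subjects and $(u,v]$ is an interval of integers. Throughout, $L=\log(NT)$, and $a\ll b$ means that $a/b\to0$ as $T\to\infty$.

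### 2.2 Doubly inhomogeneous environments

**Assumption 1 (Local stationarity at the endpoint).** Each subject $i$ has a maximal $\tau_i\in\{1,\dots,T\}$ with $p_{i,T-\tau_i}=\dots=p_{i,T}$.

**Assumption 2 (Local homogeneity at the endpoint).** The functions $p_{i,T}$ take exactly $K$ values, namely $p(\cdot\mid\cdot,\cdot;\theta_k^0)$ for $1\le k\le K$. The subjects with the $k$th value form the cluster $\mathcal C_k$.

Put $\tau^{(k)}=\min_{i\in\mathcal C_k}\tau_i$. For $i\in\mathcal C_k$, put $\tau_i^*=\tau^{(k)}$ and $\theta_i^*=\theta_k^0$. We call the cell $(i,t)$ *recent* if $t>T-\tau_i^*$. A recent cell follows the model with parameter $\theta_i^*$.

## 3 The alternating algorithm

The algorithm starts from window lengths $w_i=\tau_i^0$ and repeats the two steps below. We give it in the form analysed in the supplement of Hu et al. (2022).

***Clustering and information criterion.*** Let $\mathcal J$ be a set of candidate numbers of clusters that contains $K$. Choose $J\in\mathcal J$, labels $g:\{1,\dots,N\}\to\{1,\dots,J\}$ and centres $\vartheta_1,\dots,\vartheta_J\in\Theta$ to maximise

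$$
\sum_{i=1}^N\frac1{w_i}\sum_{t=T-w_i+1}^{T}f_{i,t}(\vartheta_{g(i)})-\frac{JNL}{T}.\tag{1}
$$

Maximising for fixed $J$ is the clustering step, and maximising over $J$ is the information criterion. Let $\widehat K$ be the selected value of $J$. The label classes are the estimated clusters.

***Most recent change point detection.*** For an estimated cluster $\mathcal C$ and $T-\tau<u<T$, let $U=\mathcal C\times(T-\tau,u]$ and $V=\mathcal C\times(u,T]$. Define

$$
\mathrm{LR}(\mathcal C,\tau,u)=\max_\theta\ell_U(\theta)+\max_\theta\ell_V(\theta)-\max_\theta\{\ell_U(\theta)+\ell_V(\theta)\}.
$$

Starting from a fixed $\tau_0\ge2$, increase $\tau$ until $\max_u\mathrm{LR}(\mathcal C,\tau,u)$ first exceeds a threshold $\zeta$. For $i\in\mathcal C$, set $\widehat\tau_i^*=\tau-1$, or $\widehat\tau_i^*=T$ if the threshold is never exceeded. The next iteration uses $w_i=\widehat\tau_i^*$.

The original theory takes $\zeta$ proportional to $L^2\log L$. We allow any $\zeta$ with $L\ll\zeta\ll L^3$.

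## 4 Theory

### 4.1 Clustering and change point detection errors

The signal $s_{cl}$ measures the separation between clusters, and $s_{cp}$ measures the size of the most recent changes. Both are defined in Section A.1. The regularity conditions are in Section A.2. Assumption 3 concerns sample sizes, Assumption 4 smoothness and Assumption 5 curvature. Assumptions 6 and 7 concern the signals. The number of subjects may be bounded or may diverge.

**Theorem 1.** *Let MA and Assumptions 1–7 hold. Let the initial estimators satisfy*

$$
\min_i\tau_i^0\ge\kappa T,\qquad \max_i\frac{(\tau_i^0-\tau_i^*)_+}{\tau_i^*}\le\delta_0,
$$

*for a constant $\kappa>0$ and a deterministic sequence $\delta_0\ll\sqrt{L/T}$. There is a constant $c_*>0$ such that, for all sufficiently large $T$, with probability at least*

$$
1-\frac4{NT}-(NT)^{-c_*N},\tag{2}
$$

*the following statements hold at all iterations.*

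*(a) The information criterion selects $\widehat K=K$.*

*(b) The estimated clusters are exactly $\mathcal C_1,\dots,\mathcal C_K$.*

*(c) For every subject $i$,*

$$
0\le\frac{\widehat\tau_i^*-\tau_i^*}{\tau_i^*}\le\frac{\log^3(NT)}{\kappa NTs_{cp}^2}.
$$

*The last term in (2) can be dropped if $K=\max\mathcal J$, and in particular if $K$ is given.*

The information criterion is therefore consistent for every $N$. Parts (b) and (c) hold with probability $1-O(N^{-1}T^{-1})$ when $K$ is given. When $K$ is estimated, they hold with this probability as soon as $N$ exceeds the constant $1/c_*$.

**Corollary 1 (Oracle property).** *If also $Ns_{cp}^2\ge\log^3(NT)$, then with the same probability every iteration recovers both the clusters and the change points exactly.*

### 4.2 Relation to the printed statement

Assumptions 3, 4 and 6 are taken from, or are weaker than, the conditions of Hu et al. (2022). We make explicit the convexity of $\Theta$, which their expansions along line segments use. At the following three points, we follow their proof instead of their wording.

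- **Curvature.** Their Assumption 5 bounds the Hessian of $\log p$ integrated against $ds\,ds'$. Their proof uses a bound on the *expected* Hessian, displayed in Step 3 of the proof of their Lemma A.1. That bound is our Assumption 5. It follows from the printed condition when $\log p$ is concave in $\theta$ and the cells have densities bounded below, since the integrand is then semidefinite. It does not follow in general, and the printed condition alone does not give the theorem (Example 1).

- **The change point signal.** They define $s_{cp}$ through the limit of the best-fitting parameter over long pre-change windows. The proof of their Lemma A.2 treats this limit as the best-fitting parameter on a window of length $L^3/(Ns_{cp}^2)$. Our Assumption 7 is a weaker form of this identification. It cannot be omitted (Example 2).

- **The probability when $K$ is estimated.** Their clustering result, Lemma A.3, takes $K$ as given. Their argument for the information criterion gives a probability tending to one. Theorem 1 contains both statements. For small fixed $N$, the probability of over-selection need not be $O(N^{-1}T^{-1})$, so the last term of (2) cannot be removed in general (Example 3).

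## A Notations, conditions and proofs

### A.1 Notations

For a deterministic rectangle $R$, let $\theta_R$ maximise $\mathbb E\ell_R$ over $\Theta$. It is unique under Assumptions 4 and 5 below. Let $\theta_{k,m}$ be this maximiser for the $m$ steps that precede the most recent change in $\mathcal C_k$, that is, for

$$
R=\mathcal C_k\times(T-\tau^{(k)}-m,\;T-\tau^{(k)}].
$$

Hu et al. (2022) write $\theta_k^1$ for its limit as $m$ grows, and define

$$
s_{cp}=\min_k\|\theta_k^1-\theta_k^0\|,\qquad s_{cl}=\min_{k\ne k'}\|\theta_k^0-\theta_{k'}^0\|.
$$

We set $s_{cl}=\infty$ if $K=1$. Our proof uses $s_{cp}$ only through Assumptions 6 and 7.

The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $\Theta$, $\nu$ and the constants in the assumptions. By decreasing $\kappa$ if necessary, we use the same $\kappa$ in all conditions.

### A.2 Additional assumptions

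**Assumption 3 (Sizes).** For all $k$, $\tau^{(k)}\ge\kappa T$ and $|\mathcal C_k|\ge\kappa N$. Moreover, $N$ is at most polynomial in $T$.

**Assumption 4 (Smoothness and boundedness).** The set $\Theta$ is compact and convex. The true and modelled transition densities are at least $p_{\min}>0$. The model $p$ is twice continuously differentiable in $\theta$, and $p$ and these derivatives are uniformly bounded.

**Assumption 5 (Curvature).** For some constant $\lambda>0$, $-\mathbb E\nabla^2f_{i,t}(\theta)\succeq\lambda I$ for all $i$, $t$ and $\theta$.

**Assumption 6 (Signal strength).** $s_{cl}\gg\sqrt{L/T}$ and $s_{cp}\gg N^{-1/2}T^{-1/4}L^{3/2}$.

**Assumption 7 (Signal on the detection window).** Let $m=\lceil L^3/(Ns_{cp}^2)\rceil$. Then $\|\theta_{k,m}-\theta_k^0\|\ge\kappa s_{cp}$ for every $k$ with $\tau^{(k)}+m\le T$.

Assumption 3 gives $K\le1/\kappa$ and $L\ll T$. Assumption 4 makes $\nabla f_{i,t}$ and $\nabla^2f_{i,t}$ uniformly bounded. The dynamics before the most recent change may vary over subjects and time, and need not belong to the model.

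### A.3 An auxiliary lemma

Write $\xi_R=\ell_R-\mathbb E\ell_R$. For $R=\mathcal C\times(v-n,v]$, let $R[j]=\mathcal C\times(v-j,v]$ consist of its last $j$ time points. Define

$$
Z_R=|R|^{-1/2}\max_{0\le j\le n}\ \sup_{\theta\in\Theta}\|\nabla\xi_{R[j]}(\theta)\|.
$$

Since $\Theta$ is convex, for all $j$, $\theta$ and $\theta'$,

$$
|\xi_{R[j]}(\theta)-\xi_{R[j]}(\theta')|\le|R|^{1/2}Z_R\|\theta-\theta'\|.\tag{3}
$$

**Lemma A.1 (Score bound).** *Under MA and Assumption 4, there is a constant $c_0>0$ such that $\mathbb E\exp(c_0Z_R^2)\le2$ for every deterministic rectangle $R$.*

### A.4 Proof of Lemma A.1

We use the Azuma–Hoeffding inequality (Azuma, 1967): if martingale differences satisfy $|D_j|\le a_j$ for constants $a_j$, then $\mathbb P(|\sum_jD_j|>x)\le2\exp\{-x^2/(2\sum_ja_j^2)\}$.

**Step 1: a fixed sum.** Let $h_{i,t}$ be a function of the cell $(i,t)$, bounded in absolute value by a constant $b_{i,t}$. We claim that

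$$
\mathbb P\Big(\Big|\sum_{i,t}(h_{i,t}-\mathbb Eh_{i,t})\Big|>x\Big)\le2\exp\Big(-\frac{cx^2}{\sum_{i,t}b_{i,t}^2}\Big).\tag{4}
$$

Fix a subject and omit the index $i$. Its states form a Markov chain whose kernels all dominate $p_{\min}\nu$. Each kernel therefore multiplies the oscillation, $\sup-\inf$, of a function by at most $\rho=1-p_{\min}\nu(\mathcal S)<1$.

Let $\mathcal F_0$ be trivial, and let $\mathcal F_t=\sigma(S_0,A_0,\dots,A_{t-1},S_t)$ for $t\ge1$. For $u>t\ge1$, $\mathbb E(h_u\mid\mathcal F_t)$ is a function of $S_t$ with oscillation at most $2b_u\rho^{u-t-1}$, and $\mathbb E(h_u\mid\mathcal F_{t-1})$ is an average of that function. Hence the martingale differences

$$
D_t=\sum_{u\ge t}\{\mathbb E(h_u\mid\mathcal F_t)-\mathbb E(h_u\mid\mathcal F_{t-1})\}
\quad\text{satisfy}\quad
|D_t|\le a_t:=2b_t+2\sum_{r\ge1}\rho^{r-1}b_{t+r},
$$

where $b_u=0$ for $u>T$. They sum to $\sum_t(h_t-\mathbb Eh_t)$. The triangle inequality gives $\|a\|_2\le\{2+2/(1-\rho)\}\|b\|_2$. The subjects are independent, so their martingales can be concatenated, and (4) follows from the Azuma–Hoeffding inequality.

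**Step 2: the supremum.** Let $X(\theta,j)$ be one coordinate of $|R|^{-1/2}\nabla\xi_{R[j]}(\theta)$. Give the index set $\Theta\times\{0,\dots,n\}$ the metric

$$
\Delta\{(\theta,j),(\theta',j')\}=\|\theta-\theta'\|+\sqrt{|j-j'|/n}.
$$

For $j'\le j$, the increment $X(\theta,j)-X(\theta',j')$ is a sum of the form in (4). We can take $b_{i,t}=C|R|^{-1/2}\|\theta-\theta'\|$ on $R[j']$, $b_{i,t}=C|R|^{-1/2}$ on $R[j]\setminus R[j']$, and zero elsewhere. Thus, for any indices $z$ and $z'$,

$$
\mathbb P\{|X(z)-X(z')|>x\Delta(z,z')\}\le2e^{-cx^2}.
$$

Put $B=1+\operatorname{diam}\Theta$. For $q\ge1$, grids in $\theta$ and $j/n$ give a $B2^{-q}$-net $\mathcal N_q$ with at most $e^{Cq}$ points. Let $\mathcal N_0$ be a single point with $j=0$, at which $X=0$. Link each point of $\mathcal N_q$ to a nearest point of $\mathcal N_{q-1}$.

For $x$ larger than a constant, the probability that some link at some level $q$ has an increment exceeding $B2^{1-q}\sqrt q\,x$ in absolute value is at most

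$$
\sum_{q\ge1}2e^{Cq-cqx^2}\le4e^{-cx^2/2}.
$$

Outside this event, summing along the links gives $|X|\le Bx\sum_q2^{1-q}\sqrt q\le Cx$ on every net. By continuity, the bound holds on the whole index set. A union bound over the $d$ coordinates gives $\mathbb P(Z_R>x)\le Ce^{-cx^2}$ for all $x>0$. Integrating this tail proves the lemma for sufficiently small $c_0$. ∎

### A.5 Proof of Theorem 1

Throughout, $T$ is sufficiently large. Write $Z_i=Z_{\{i\}\times(0,T]}$ and $C_1=3/c_0$. Let $\mathcal E$ be the event that $Z_R^2\le C_1L$ for all rectangles of the forms $\mathcal C_k\times(u,v]$ and $\{i\}\times(0,T]$. There are at most $2(NT)^2$ such rectangles. Lemma A.1 and Markov's inequality give

$$
\mathbb P(\mathcal E^c)\le2(NT)^2\cdot2e^{-3L}=\frac4{NT}.\tag{5}
$$

We record two facts about expectations. First, optimality on a convex set gives $\nabla\mathbb E\ell_R(\theta_R)^\top(\theta-\theta_R)\le0$. So Assumption 5 yields

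$$
\mathbb E\ell_R(\theta_R)-\mathbb E\ell_R(\theta)\ge\frac\lambda2|R|\,\|\theta-\theta_R\|^2.\tag{6}
$$

Second, for a recent cell, $\mathbb E\{f_{i,t}(\theta_i^*)-f_{i,t}(\theta)\}$ is an expected Kullback–Leibler divergence. It is non-negative, so $\theta_R=\theta_k^0$ for every rectangle of recent cells from $\mathcal C_k$. It is also at most the expected $\chi^2$ divergence $\mathbb E\int(p_{\theta_i^*}-p_\theta)^2/p_\theta\,d\nu$, where $p_\theta=p(\cdot\mid A_{i,t-1},S_{i,t-1};\theta)$. By (6) and Assumption 4, every recent cell satisfies

$$
\frac\lambda2\|\theta-\theta_i^*\|^2\le\mathbb E\{f_{i,t}(\theta_i^*)-f_{i,t}(\theta)\}\le C\|\theta-\theta_i^*\|^2.\tag{7}
$$

Finally, put

$$
\delta=\max\Big\{\delta_0,\ \frac{L^3}{\kappa NTs_{cp}^2}\Big\},\qquad \eta_i=C_2\Big(\delta^2+\frac{Z_i^2}{T}\Big),
$$

where the constant $C_2$ is fixed in (9) below. By Assumption 6, $\delta^2\ll L/T$. Call the windows $(w_i)_i$ *admissible* if $\kappa T\le w_i\le(1+\delta)\tau_i^*$ for all $i$.

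The theorem follows from two deterministic lemmas, one for each step of the algorithm.

**Lemma A.2 (Change points).** *On $\mathcal E$, the detection step applied to the true clusters gives $\tau_i^*\le\widehat\tau_i^*\le\tau_i^*+m-1$ for all $i$, where $m$ is as in Assumption 7.*

**Lemma A.3 (Clusters).** *On $\mathcal E$, for all admissible windows, a maximiser of (1) never gives the same label to subjects from different true clusters. If $\sum_i\eta_i<NL/T$, then also $\widehat K\le K$.*

#### A.5.1 Proof of Lemma A.2

Let $R=\mathcal C_k\times(u,v]$ and $r=\|\theta-\theta_R\|$. By (3) and (6), on $\mathcal E$,

$$
\ell_R(\theta_R)-\ell_R(\theta)\ \ge\ \frac\lambda2|R|r^2-|R|^{1/2}Z_Rr\ \ge\ \frac\lambda4|R|r^2-\frac{C_1L}{\lambda}.\tag{8}
$$

Suppose that $\tau\le\tau^{(k)}$. For every split, $U$ and $V$ consist of recent cells, so $\theta_U=\theta_V=\theta_k^0$. Bound the pooled maximum below by its value at $\theta_k^0$. Then (8) gives

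$$
\mathrm{LR}\le\sum_{R\in\{U,V\}}\Big\{\max_\theta\ell_R(\theta)-\ell_R(\theta_R)\Big\}\le\frac{2C_1L}\lambda<\zeta.
$$

Hence $\widehat\tau_i^*\ge\tau^{(k)}$ for $i\in\mathcal C_k$.

The upper bound is trivial if $\tau^{(k)}+m>T$. Otherwise, take $\tau=\tau^{(k)}+m$ and $u=T-\tau^{(k)}$, so that $\theta_U=\theta_{k,m}$ and $\theta_V=\theta_k^0$. Assumption 6 gives $m\ll\sqrt T$, and hence $|V|\ge|U|\ge\kappa Nm$. Let $\widetilde\theta$ maximise $\ell_U+\ell_V$. By (8) and Assumption 7,

$$
\begin{aligned}
\mathrm{LR}&\ge\{\ell_U(\theta_U)-\ell_U(\widetilde\theta)\}+\{\ell_V(\theta_V)-\ell_V(\widetilde\theta)\}\\
&\ge\frac\lambda4|U|\big(\|\widetilde\theta-\theta_U\|^2+\|\widetilde\theta-\theta_V\|^2\big)-\frac{2C_1L}\lambda\\
&\ge\frac\lambda8|U|\,\|\theta_U-\theta_V\|^2-\frac{2C_1L}\lambda
\ \ge\ \frac{\lambda\kappa^3}8L^3-\frac{2C_1L}\lambda\ >\ \zeta.
\end{aligned}
$$

The scan therefore stops no later than $\tau^{(k)}+m$. ∎

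#### A.5.2 Proof of Lemma A.3

Fix admissible windows. Define the loss of subject $i$ by

$$
\phi_i(\theta)=\frac1{w_i}\sum_{t=T-w_i+1}^T\{f_{i,t}(\theta_i^*)-f_{i,t}(\theta)\},
$$

and put $r=\|\theta-\theta_i^*\|$. The recent cells in this average obey (7). The other cells make up a fraction at most $\delta\le1/2$, and each of their summands is at most $Cr$ in absolute value. By (3), $|\phi_i(\theta)-\mathbb E\phi_i(\theta)|\le Z_ir/(\kappa\sqrt T)$. With $e_i=C(\delta+Z_i/\sqrt T)$, we obtain

$$
\frac\lambda4r^2-e_ir\le\phi_i(\theta)\le Cr^2+e_ir.
$$

Since $e_ir\le\lambda r^2/8+2e_i^2/\lambda$, a sufficiently large constant $C_2$ gives

$$
\frac\lambda8\|\theta-\theta_i^*\|^2-\eta_i\le\phi_i(\theta)\le C\|\theta-\theta_i^*\|^2+\eta_i.\tag{9}
$$

This holds on every sample path for all admissible windows at once. It therefore also holds for windows chosen from the data. On $\mathcal E$, we have $\max_i\eta_i\le CL/T$.

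Maximising (1) is the same as minimising $\sum_i\phi_i(\vartheta_{g(i)})+JNL/T$. The true partition with the true parameters has value $KNL/T$. Let $\widehat\theta_i$ be the fitted centre assigned to subject $i$. Comparing the optimum with the truth and using (9), we get

$$
\frac\lambda8\sum_i\|\widehat\theta_i-\theta_i^*\|^2+(\widehat K-K)\frac{NL}T\le\sum_i\eta_i.\tag{10}
$$

If $\sum_i\eta_i<NL/T$, then (10) forces $\widehat K-K<1$. This proves the second claim.

For the first claim, (10) and $K\le1/\kappa$ give $\sum_i\|\widehat\theta_i-\theta_i^*\|^2\le CNL/T$ on $\mathcal E$. Since $|\mathcal C_k|\ge\kappa N$, each cluster $\mathcal C_k$ has a member $j$ with $\|\widehat\theta_j-\theta_k^0\|^2\le CL/T$. No subject $i\in\mathcal C_k$ can lower its loss by switching to the label of $j$. So (9) gives

$$
\frac\lambda8\|\widehat\theta_i-\theta_k^0\|^2-\eta_i\le\phi_i(\widehat\theta_i)\le\phi_i(\widehat\theta_j)\le\frac{CL}T.
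$$

Thus $\|\widehat\theta_i-\theta_i^*\|\le C\sqrt{L/T}<s_{cl}/2$ for every $i$. Two subjects with the same label then have true parameters less than $s_{cl}$ apart, so they belong to the same cluster. ∎

#### A.5.3 Completion of the proof

Let $\mathcal E'$ be the event that $\sum_i\eta_i<NL/T$. For large $T$, $C_2\delta^2\le L/(2T)$. The variables $Z_i$ are independent, so Lemma A.1 gives

$$
\mathbb P(\mathcal E'^c)\le\mathbb P\Big(\sum_iZ_i^2\ge\frac{NL}{2C_2}\Big)\le2^N\exp\Big(-\frac{c_0NL}{2C_2}\Big)\le(NT)^{-c_*N},
$$

with $c_*=c_0/(4C_2)$. By (5), the probability of $\mathcal E\cap\mathcal E'$ is at least (2).

Work on this event, and consider an iteration that starts from admissible windows. By Lemma A.3, the $K$ true clusters use disjoint non-empty sets of labels, and there are $\widehat K\le K$ labels. Hence $\widehat K=K$ and each cluster uses exactly one label. This proves (a) and (b).

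Lemma A.2 now applies. Since $m-1<L^3/(Ns_{cp}^2)$ and $\tau_i^*\ge\kappa T$, it gives (c).

By (c) and the definition of $\delta$, the new windows are admissible. The initial windows are admissible by hypothesis, and neither event depends on the iteration. Induction gives (a)–(c) at all iterations. If $K=\max\mathcal J$, then $\widehat K\le K$ automatically, and $\mathcal E'$ is not needed. ∎

### A.6 Proof of Corollary 1

Here $m=1$. Part (b) of Theorem 1 and Lemma A.2 give $\widehat\tau_i^*=\tau_i^*$ for all $i$. ∎

## B Counterexamples to the literal statement

These examples support Section 4.2 and are not used in the proof. Each has a single action and independent states in $\{0,1\}$. The state equals one with probability $q(\theta)$, and $T$ is a multiple of four. Each example satisfies the printed assumptions of Theorem 1 of Hu et al. (2022).

**Example 1 (Curvature).** Let $\Theta=[0,1/2]$ and $q(\theta)=5/8+\theta^2$. With $G(q)=\log q+\log(1-q)$,

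$$
\frac{d^2}{d\theta^2}G\{q(\theta)\}=4\theta^2G''(q)+2G'(q)\le2G'(5/8)=-\frac{32}{15}.
$$

So the printed curvature condition holds. Take $N=4$, with parameter $1/2$ for all subjects when $t\le T/2$. Afterwards, two subjects have parameter $0$ and two have parameter $T^{-1/4}L^{1/8}$. Then $s_{cp}\to1/2$ and $s_{cl}\gg T^{-1/4}$.

Let $P$ and $Q$ be the laws of the data when the first pair is $\{1,2\}$ and $\{1,3\}$, respectively. The two success probabilities differ by $T^{-1/2}L^{1/4}$, so $\mathrm{KL}(P,Q)\le C\sqrt L$. The inequality of Bretagnolle and Huber (1979) states that $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $E$. Any estimator of the partition therefore fails under one of the two laws with probability at least $\frac14e^{-C\sqrt L}\gg(NT)^{-1}$, even when $K$ is given.

**Example 2 (The change point signal).** Let $\Theta=[1/4,3/4]$, $q(\theta)=\theta$, $K=1$ and $N=T$. The parameter is $1/4$ for $t<T/2$ and $1/2$ for $t>T/2$. At $t=T/2$, it is $1/2$ in one model and $1/2+2^{-T}$ in another.

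The long-window definition gives $s_{cp}=1/4$ in both models, so the claimed rate would force exact recovery of the change point in both. However, the two change points differ by one, while the laws of the data are within $T2^{-T}$ in total variation. No estimator can succeed under both with probability tending to one.

**Example 3 (Over-selection with few subjects).** Use the same family as in Example 2, with $N=2$, $K=1$ and $\mathcal J=\{1,2\}$. The parameter is $1/4$ for $t\le T/2$ and $1/2$ afterwards. Take $\tau_1^0=\tau_2^0=T/4$, and let $\widehat q_1,\widehat q_2$ be the sample means on these windows.

Outside an event of exponentially small probability, both means lie in $\Theta$. Write $\bar q$ for their average. By Pinsker's inequality for Bernoulli laws, using two clusters increases the likelihood term in (1) by

$$
\mathrm{KL}(\widehat q_1,\bar q)+\mathrm{KL}(\widehat q_2,\bar q)\ge(\widehat q_1-\widehat q_2)^2.
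$$

The criterion therefore splits the true cluster whenever $\sqrt{T/2}\,|\widehat q_1-\widehat q_2|>\sqrt L$. The variable $\sqrt{T/2}\,(\widehat q_1-\widehat q_2)$ is a standardised $\mathrm{Binomial}(T/2,1/2)$ variable. By Stirling's formula, this event has probability $e^{-L/2+o(L)}=T^{-1/2+o(1)}$, which is much larger than $(NT)^{-1}$.
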